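\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\adjoint}{\mathop{\&}\nolimits}
\newcommand{\K}{\mathbb{K}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}{\mathrel{I}}
\newcommand{\Wc}{\overline{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Almost independent subcontexts and overlapping blocks. Decomposition and size of finite concept lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

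\begin{abstract}
Splitting a dataset helps in formal concept analysis when the concept lattice splits with it. This is known to happen for independent subcontexts, but one wrong entry can destroy independence. We determine what happens when the parts interact, for finite contexts that are classical or defined over a finite multi-adjoint frame. The concept lattices of a class of contexts can be cut recursively into overlapping blocks of bounded size (their Hasse diagrams have bounded treewidth) if and only if the associated Boolean contexts have bounded rank-width and omit four explicit scales of some fixed size. The obstruction behind these scales is a family of large subcontexts that are independent in the complementary relation, and it also governs the size of the lattice. In every hereditary class with at most $n^{1+o(1)}$ object concepts on $n$ attributes, the maximum number of concepts is either exponential or $n^{r+o(1)}$, where the integer $r$ is the greatest number of arbitrarily large subcontexts in such a family. As a consequence, we characterize all hereditary classes with at most $n^{1+o(1)}$ concepts.
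\end{abstract}

\begin{keyword}
Formal concept analysis, multi-adjoint framework, independent subcontext, treewidth, rank-width, number of concepts
\end{keyword}

\end{frontmatter}

\section{Introduction}

A large dataset is easier to process when it can be divided into parts with little interaction. In Formal Concept Analysis (FCA)~\cite{GW} the dataset is a context, and the knowledge extracted from it is a concept lattice, which may be exponentially larger. Any method of decomposition therefore raises two questions. Does the lattice decompose when the context does? Is the lattice of a simple context small?

Dubois and Prade~\cite{DP} characterized the independent subcontexts of a Boolean table. Arag\'on, Medina and Ram\'irez-Poussa~\cite{AMR} defined them in the multi-adjoint framework~\cite{MOR}. Assuming a normalized context, boundary conditions on the conjunctors and the ascending chain condition, they showed that a context splits into independent subcontexts exactly when its lattice splits into blocks that share at most the top and the bottom. Their aim is to decompose data with imperfect information. Such data seldom have exactly independent parts, so one has to allow subcontexts to interact and blocks to overlap. The closest result that we know is due to Apollonio, Caramia and Franciosa~\cite{ACF}: for a connected context without full rows or columns, the Hasse diagram without its top and bottom is a tree if and only if the bipartite graph of the context is distance hereditary. These are the graphs of rank-width at most one.

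We answer the first question for every bound on the overlap. All contexts and frames are finite, and no normalization or boundary condition is needed. Three numbers are attached to a context:
\begin{itemize}
\item $\tau$, the least block size in a recursive decomposition of its lattice, which is one more than the treewidth of the Hasse diagram;
\item $w$, the least interaction in a recursive decomposition of the context, which is bounded exactly when the rank-width is;
\item $p$, the largest $s$ such that two subcontexts with at least $s$ concepts each are \emph{co-independent}, that is, independent in the complementary relation.
\end{itemize}
For a fuzzy context, $w$ and $p$ are read from the Boolean table of its fuzzy-objects and fuzzy-attributes. Theorem~\ref{th:dec} states that
\[
p\le \tau\le 4w^6p^3\qquad\text{and}\qquad w\le 2(\tau+1)^{2\log_2\tau+1}.
\]
Thus large co-independent subcontexts, or equivalently four explicit scales, are the only obstruction to passing from a decomposable context to a decomposable lattice.

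Concerning the second question, the known general bounds exclude contranominal scales~\cite{Prisner,AC}. If the largest one has size $d$, then $n$ attributes give $O(n^d)$ concepts. This can be far from the truth: for contexts of bounded arboricity the number of concepts is linear in the number of objects and attributes~\cite{Eppstein}. Theorem~\ref{th:growth} finds the exact exponent for every hereditary class with at most $n^{1+o(1)}$ object concepts. The growth is exponential or $n^{r+o(1)}$, where $r$ is the greatest number of arbitrarily large co-independent subcontexts. By recent results, the hypothesis holds whenever the bipartite graphs of the tables lie in a small class, such as a class of bounded twin-width~\cite{SZZ}, or in a monadically dependent class~\cite{DMMPT}. Integer exponents are known for monadic second-order queries on trees (see~\cite{GLN} and its references), whereas we assume neither definability nor a tree structure. Examples show that the hypothesis and the $o(1)$ in the conclusion are both needed.

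Section~\ref{sec:pre} fixes the notation and the known results that we use. Section~\ref{sec:blocks} treats overlapping blocks of a lattice, and Section~\ref{sec:sub} introduces the parameters of a context. The decomposition theorem is proved in Section~\ref{sec:rel} and the growth theorem in Section~\ref{sec:size}. Section~\ref{sec:con} contains conclusions and open questions.

\section{Preliminaries}\label{sec:pre}

A \emph{Boolean context} $\K=(G,M,I)$ consists of disjoint finite sets $G$ of objects and $M$ of attributes, and a relation $I\subseteq G\times M$. Both derivation operators are denoted by a prime. The concept lattice $\fB(\K)$ consists of the pairs $(X,Y)$ with $X'=Y$ and $Y'=X$. We call $g'$ the \emph{row} of the object $g$. The concept generated by $u\in G\cup M$ is denoted by $c_u$, so that $g\I m$ if and only if $c_g\le c_m$.

For possibly empty sets $H\subseteq G$ and $N\subseteq M$, the subcontext on $H\times N$ is $\K[H,N]$. We say that $\K$ \emph{contains} every context isomorphic to one of its subcontexts. Deleting a repeated row, a full row or a full column does not change the lattice, up to isomorphism.

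We fix a multi-adjoint frame~\cite{MOR} with finite lattices $L_1,L_2$, a finite poset $P$ and conjunctors $\adjoint_i\colon L_1\times L_2\to P$. Each conjunctor has implications satisfying
\[
x\le z\swarrow^i y\iff x\adjoint_i y\le z\iff y\le z\nwarrow_i x .
\]
Put $\ell=\max\{|L_1|,|L_2|\}$. A \emph{context} $\cC=(A,B,R,\sigma)$ has finite non-empty sets $A$ of attributes and $B$ of objects, a relation $R\colon A\times B\to P$, and a mapping $\sigma$ that selects a conjunctor for each pair. The extents of its concept lattice $\cM(\cC)$ are the pointwise infima of the mappings
\[
\phi_{a,x}^{\downarrow}\colon B\to L_2,\qquad b\mapsto R(a,b)\nwarrow_{\sigma(a,b)}x\qquad(a\in A,\ x\in L_1).
\]
The next result is a form of the representation theorem of~\cite{MOR}; see~\cite{Bel} for residuated lattices.

\begin{proposition}\label{prop:scale}
Let $\K(\cC)$ be the Boolean context with objects $B\times L_2$ and attributes $A\times L_1$ in which $(b,y)\I(a,x)$ means $x\adjoint_{\sigma(a,b)}y\le R(a,b)$. Then $\cM(\cC)\cong\fB(\K(\cC))$.
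\end{proposition}
\begin{proof}
The mapping $g\mapsto\{(b,y)\mid y\le g(b)\}$ is an order embedding of $L_2^B$ that turns infima into intersections. By adjointness, it sends $\phi_{a,x}^\downarrow$ to $(a,x)'$.\qed
\end{proof}

Every parameter of a Boolean context will be applied to $\cC$ through $\K(\cC)$. In the two-valued frame, $\K(\cC)$ is the classical context $\cC$ with full rows and columns added, so classical FCA is included.

Let $[n]=\{1,\dots,n\}$. The \emph{nominal}, \emph{ordinal} and \emph{contranominal} scales are
\[
\NN_n=([n],[n],=),\qquad \OO_n=([n],[n],\le),\qquad \NN_n^c=([n],[n],\ne).
\]
The \emph{direct sum} $\K_1+\K_2$ is the disjoint union of two Boolean contexts, with every object of each one related to every attribute of the other. Its lattice is $\fB(\K_1)\times\fB(\K_2)$~\cite{GW}. The \emph{breadth} $d(\K)$ is the largest $n\ge0$ such that $\K$ contains $\NN_n^c$. The following property is standard.

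\begin{lemma}\label{lem:breadth}
The meet of any set of concepts of $\K$ is the meet of at most $d(\K)$ of them, and likewise for joins.
\end{lemma}
\begin{proof}
Suppose that no term of $x_1\wedge\dots\wedge x_n$ can be omitted. For each $i$, choose an object $g_i$ of $\bigwedge_{j\ne i}x_j$ and an attribute $m_i$ of $x_i$ that are not related. Then $g_i\I m_j$ for $i\neq j$, so $\K$ contains $\NN_n^c$. Joins are dual.\qed
\end{proof}

We also need two results on set systems, stated here for contexts. The second is a weak form of the theorem on spanning paths with low crossing number.

\begin{theorem}[\cite{BB}]\label{th:BB}
For every $n$, each Boolean context with sufficiently many different rows contains $\NN_n$, $\OO_n$ or $\NN_n^c$.
\end{theorem}

\begin{theorem}[\cite{CW}]\label{th:CW}
Let $c,\alpha\ge1$ and $G\neq\varnothing$. Suppose that $\K[G,N]$ has at most $c|N|^\alpha$ different rows for every non-empty $N\subseteq M$. Then $G$ has a linear order in which each set $m'$, $m\in M$, is a union of $O(|G|^{1-1/\alpha}\log^2(2|G|))$ intervals. The implied constant depends only on $c$ and $\alpha$.
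\end{theorem}

\section{Overlapping blocks of a lattice}\label{sec:blocks}

In this section $V$ is a finite lattice, and its Hasse diagram is regarded as an undirected graph.

\begin{definition}
A \emph{separation} of $V$ is a pair $(K_1,K_2)$ of subsets with union $V$ such that, whenever $x\in K_1$ and $y\in K_2$ are comparable, the closed interval between them meets $K_1\cap K_2$. The set $K_1\cap K_2$ is its \emph{overlap}.
\end{definition}

Equivalently, no edge of the diagram joins $K_1\setminus K_2$ to $K_2\setminus K_1$. The decompositions into two complete independent blocks of~\cite{AMR} are the separations into proper subsets with overlap $\{\bot,\top\}$. Repeated separation leads to the usual notion of tree decomposition.

\begin{definition}
A \emph{decomposition of $V$ into overlapping blocks} is a family of subsets $K_t\subseteq V$, indexed by the nodes of a tree, such that:
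\begin{itemize}
\item for each $x\in V$, the nodes $t$ with $x\in K_t$ form a non-empty subtree;
\item each covering pair of $V$ lies in some $K_t$.
\end{itemize}
The \emph{block size} $\tau(V)$ is the least possible value of $\max_t|K_t|$.
\end{definition}

Thus $\tau(V)-1$ is the treewidth of the diagram. The blocks are not required to be sublattices. For an edge $tu$ of the tree, the unions of the blocks on its two sides form a separation with overlap $K_t\cap K_u$.

A \emph{bramble} is a family of non-empty connected subsets of the diagram, any two of which intersect or are joined by an edge. Its \emph{order} is the least size of a set that meets all its members.

\begin{theorem}[\cite{ST}]\label{th:ST}
$\tau(V)$ is the greatest order of a bramble.
\end{theorem}

The usual argument for grids shows that a product of two large lattices needs large blocks.

\begin{proposition}\label{prop:grid}
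$\tau(V_1\times V_2)\ge\min\{|V_1|,|V_2|\}$.
\end{proposition}
\begin{proof}
The sets $(\{x\}\times V_2)\cup(V_1\times\{y\})$ form a bramble. A set with fewer than $\min\{|V_1|,|V_2|\}$ elements avoids some first coordinate $x$ and some second coordinate $y$, so it misses a member.\qed
\end{proof}

Next we pass to subcontexts. A related contraction argument appears in~\cite{ACF}.

\begin{lemma}\label{lem:mono}
If $\K$ contains $\K_0$, then $|\fB(\K_0)|\le|\fB(\K)|$ and $\tau(\fB(\K_0))\le\tau(\fB(\K))$.
\end{lemma}
\begin{proof}
Deleting objects is dual to deleting attributes, so we may assume that $\K_0=\K[G,N]$. Let $V_0\subseteq V$ be the lattices of extents of $\K_0$ and $\K$. Since $V_0$ is closed under intersections, each $x\in V$ has a least upper bound $\rho(x)$ in $V_0$.

Each fibre of $\rho$ is connected, because $\rho$ is constant on a maximal chain from $x$ to $\rho(x)$. If $z$ covers $y$ in $V_0$, a maximal chain of $V$ from $y$ to $z$ is mapped onto $\{y,z\}$, so an edge joins the two fibres. Hence the preimages of the members of a bramble of $V_0$ form a bramble of $V$, of at least the same order.\qed
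\end{proof}

\section{Almost independent and co-independent subcontexts}\label{sec:sub}

We measure the interaction between two parts of a context by the number of concepts of the two subtables that connect them. From now on, $\K$ has at least one object and one attribute.

\begin{definition}
A \emph{cut} of $\K$ is a set $W\subseteq G\cup M$, and $\Wc$ denotes its complement. Its \emph{interfaces} are
\[
\K[G\cap W,\,M\setminus W]\qquad\text{and}\qquad\K[G\setminus W,\,M\cap W].
\]
The \emph{order} of $W$ is the larger of their numbers of concepts.

A \emph{decomposition tree} of $\K$ is a tree with leaf set $G\cup M$ whose other nodes have degree three. Each edge determines a cut, up to complementation. The \emph{width} $w(\K)$ is the least $w$ such that, in some decomposition tree, all these cuts have order at most $w$.
\end{definition}

\begin{remark}\label{rem:rank}
Let $A_\lambda\times B_\lambda$ be an independent subcontext in the sense of~\cite{AMR}, and let $W=(B_\lambda\times L_2)\cup(A_\lambda\times L_1)$. On the interfaces, $R$ takes the value $\bot$ and the conjunctors have no zero-divisors. There $(b,y)\I(a,x)$ holds exactly when $x=\bot$ or $y=\bot$, so $W$ has order at most two. We therefore regard the two sides of a cut of small order as \emph{almost independent}.

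The width is a variant of Boolean-width~\cite{BTV}. If the order is replaced by the sum of the ranks of the interfaces over the two-element field, we obtain the \emph{rank-width}~\cite{OS} of the bipartite graph of $\K$. A table of rank $k$ has between $k$ and $2^k$ different rows, hence between $k$ and $2^{2^k}$ concepts. So width and rank-width are bounded on the same classes.
\end{remark}

The second notion is independence in the complementary relation.

\begin{definition}
Subcontexts $\K[H_1,N_1],\dots,\K[H_r,N_r]$ are \emph{co-independent} if $H_i\times N_j\subseteq I$ whenever $i\ne j$. We write $p_r(\K)$ for the largest $s$ such that there are $r$ co-independent subcontexts with at least $s$ concepts each, and $p(\K)=p_2(\K)$.
\end{definition}

These subcontexts need not be disjoint or cover $\K$. Clearly $|\fB(\K)|=p_1\ge p_2\ge\dots\ge1$.

\begin{proposition}\label{prop:co}
If $\K_1,\dots,\K_r$ are co-independent subcontexts of $\K$, then $\K$ contains a direct sum of $r$ contexts with lattices $\fB(\K_1),\dots,\fB(\K_r)$, using only objects and attributes of the $\K_i$. Moreover,
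\[
p(\K)\le\tau(\fB(\K))\qquad\text{and}\qquad d(\K)\le r\log_2p_r(\K)+r-1 .
\]
\end{proposition}
\begin{proof}
An object that belongs to two of the $\K_i$ is related to all attributes of all of them. It can thus be deleted from all of them without changing their lattices. The same holds for attributes, and what remains is a direct sum. The first inequality now follows from Proposition~\ref{prop:grid} and Lemma~\ref{lem:mono}. Finally, $\NN_d^c$ has $r$ co-independent copies of $\NN^c_{\lfloor d/r\rfloor}$, so $p_r(\K)\ge2^{\lfloor d(\K)/r\rfloor}$.\qed
\end{proof}

We say that a class of contexts \emph{omits the four scales} if, for some $n$, none of its members contains
\[
\NN_n+\NN_n,\qquad \NN_n+\OO_n,\qquad \OO_n+\OO_n\qquad\text{or}\qquad \NN_n^c .
\]

\begin{proposition}\label{prop:four}
A class omits the four scales if and only if $p$ is bounded on it.
\end{proposition}
\begin{proof}
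Each of the four scales has $p\ge\lfloor n/2\rfloor$. Conversely, if $p(\K)>2^k$, then $\K$ contains a direct sum of two contexts with more than $k$ different rows each. For large $k$, Theorem~\ref{th:BB} applies to both summands and gives one of the four scales.\qed
\end{proof}

The following example shows that a context of small width can have a lattice that needs large blocks, and that zero-divisors alone can cause this.

\begin{example}\label{ex:luk}
Take the truth degrees $\{0,\frac12,1\}$, attributes $a_1,\dots,a_{2k}$ and objects $b_1,\dots,b_{2k}$. Let $R(a_i,b_j)=1$ if $j\le i$, and $R(a_i,b_j)=0$ otherwise. We use either the G\"odel or the \L ukasiewicz t-norm for all pairs.

List the three copies of $b_1$, then those of $a_1$, $b_2$, $a_2$, and so on. If $W$ is an initial segment of this list, one interface is full. The other has the incidence $x\adjoint y=0$, and hence at most three concepts. Attaching the leaves to a path in this order gives $w\le3$ for both t-norms.

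With the G\"odel t-norm, the extents are the crisp sets $\{b_1,\dots,b_i\}$. The lattice is a chain and $\tau=2$. With the \L ukasiewicz t-norm we have $\frac12\adjoint\frac12=0$, and the sets
\begin{align*}
H_1&=\{(b_j,1)\mid j\le k\}, & N_1&=\{(a_i,\tfrac12)\mid i\le k\},\\
H_2&=\{(b_j,\tfrac12)\mid j>k\}, & N_2&=\{(a_i,1)\mid i>k\}
\end{align*}
form a copy of $\OO_k+\OO_k$. Hence $\tau\ge p\ge k$.\qed
\end{example}

\section{Relationship between overlapping blocks and almost independent subcontexts}\label{sec:rel}

We first obtain a separation of the lattice from one cut of the context. The main point is that every concept is almost determined on one of the two sides.

\begin{proposition}\label{prop:cutsep}
Let $W$ be a cut of order at most $w$, and put $q=w^2p(\K)$. There are sets $D(W)$, $D(\Wc)$ and $S$ of concepts such that:
\begin{enumerate}
\item $D(W)\cup D(\Wc)=\fB(\K)$;
\item for $U\in\{W,\Wc\}$, the extents of the concepts in $D(U)$ have at most $q$ different intersections with $U$;
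\item $|S|\le q^2$, and $(D(W)\cup S,\,D(\Wc)\cup S)$ is a separation with overlap $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a concept $c=(X,Y)$ and $U\in\{W,\Wc\}$, define
\begin{gather*}
N_c(U)=(X\setminus U)'\cap U\subseteq M,\qquad H_c(U)=N_c(\overline U)'\cap U\subseteq G,\\
\K_c(U)=\K[H_c(U),N_c(U)].
\end{gather*}
The pair $(H_c(U),N_c(\overline U))$ is the concept generated by $X\cap U$ in the interface $\K[G\cap U,M\setminus U]$. This has two consequences. First, $\K_c(W)$ and $\K_c(\Wc)$ are co-independent. Second, $\K_c(U)$ is determined by one concept of each interface, so it takes at most $w^2$ values as $c$ varies.

We claim that $X\cap U$ is an extent of $\K_c(U)$. We have $X\cap U\subseteq H_c(U)$ and $Y\cap U\subseteq N_c(U)$. Every object of $H_c(U)$ has all the attributes in $N_c(\overline U)\supseteq Y\setminus U$. If it also has those in $Y\cap U$, it belongs to $X$. Hence $X\cap U=H_c(U)\cap(Y\cap U)'$, as claimed.

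Let $D(U)$ be the set of concepts $c$ for which $\K_c(U)$ has at most $p(\K)$ concepts. Item~1 follows from co-independence and the definition of $p(\K)$. Item~2 follows from the claim, since at most $w^2$ subcontexts occur, each with at most $p(\K)$ extents.

Write $X_a$ for the extent of a concept $a$. Let $S$ consist of the concepts with extent $Z_{ab}''$, where
\[
Z_{ab}=(X_a\cap W)\cup(X_b\setminus W),\qquad a\in D(W),\ b\in D(\Wc).
\]
By item~2, $|S|\le q^2$. We always have $X_a\cap X_b\subseteq Z_{ab}\subseteq X_a\cup X_b$. Therefore, if $a$ and $b$ are comparable, the concept with extent $Z_{ab}''$ lies between them. The case $a=b$ gives $D(W)\cap D(\Wc)\subseteq S$. This proves item~3.\qed
\end{proof}

Conversely, a separation of the lattice gives a cut of the context.

\begin{proposition}\label{prop:sepcut}
Let $(K_1,K_2)$ be a separation of $\fB(\K)$ with overlap $S$. Let $W$ be a cut such that $c_u\in K_1$ for $u\in W$ and $c_u\in K_2$ for $u\notin W$. Then $W$ has order at most $2(|S|+1)^{d(\K)}$.
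\end{proposition}
\begin{proof}
By symmetry, it suffices to count the concepts $(X,Y)$ of the interface $\K[G\cap W,M\setminus W]$. Let $c=\bigvee_{g\in X}c_g$, computed in $\fB(\K)$. Then
\[
Y=\{m\in M\setminus W\mid c\le c_m\},\qquad X=\{g\in G\cap W\mid c_g\le c\}.
\]
Suppose that $c\in K_1$, and let $c^+=\bigwedge\{x\in S\mid c\le x\}$. If $m\notin W$ and $c\le c_m$, an element of $S$ lies between $c$ and $c_m$, so $c^+\le c_m$. Since $c\le c^+$, we obtain $Y=\{m\in M\setminus W\mid c^+\le c_m\}$. If $c\in K_2$, the dual argument shows that $X$ is determined by $\bigvee\{x\in S\mid x\le c\}$.

By Lemma~\ref{lem:breadth}, the subsets of $S$ have at most $(|S|+1)^{d(\K)}$ different meets, and the same bound holds for joins.\qed
\end{proof}

We can now prove the first main result. It is a lattice counterpart of the theorem of Gurski and Wanke~\cite{GuW} that graphs of bounded clique-width without large complete bipartite subgraphs have bounded treewidth.

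\begin{theorem}\label{th:dec}
Let $\K=(G,M,I)$ be a finite Boolean context with $G,M\ne\varnothing$, and put $\tau=\tau(\fB(\K))$, $w=w(\K)$ and $p=p(\K)$. Then
\[
p\le\tau\le4w^6p^3,\qquad w\le2(\tau+1)^{2\log_2\tau+1},
\]
and $\K$ has at most $3w^6p^3(|G|+|M|)$ concepts.
\end{theorem}
\begin{proof}
The inequality $p\le\tau$ is in Proposition~\ref{prop:co}.

Fix a decomposition tree $T$ of width $w$ and put $q=w^2p$. Apply Proposition~\ref{prop:cutsep} to each edge $e$, and call the resulting overlap $S_e$. For a node $t$, let $D_t$ be the intersection of the sets $D(U)$, where $U$ runs over the sets of leaves of $T$ lying in the components of $T-t$.

If $t$ has degree three, these sets $U$ partition $G\cup M$. An extent is determined by its intersections with them, so $|D_t|\le q^3$. If $t$ is a leaf, the only set $U$ omits a single element, so $|D_t|\le2q$. We will use twice that every orientation of $T$ has a \emph{sink}, that is, a node with no outgoing edge.

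Given a concept $c$, orient each edge away from a side $U$ with $c\in D(U)$. If $t$ is a sink, then $c\in D_t$. The tree has $|G|+|M|$ leaves and fewer inner nodes. Hence
\[
|\fB(\K)|\le(q^3+2q)(|G|+|M|)\le3q^3(|G|+|M|).
\]

Now consider a bramble of order greater than $q^2$. For each edge $e$, with sides $W$ and $\Wc$, some members avoid $S_e$. Each of them is connected, so it lies in $D(W)\setminus S_e$ or in $D(\Wc)\setminus S_e$. These two sets are disjoint and no edge joins them. Thus all members that avoid $S_e$ lie in $D(U)$ for the same side $U$. Orient $e$ away from this side, and let $t$ be a sink. Every member either meets $S_e$ for an edge $e$ at $t$, or is contained in $D_t$. So the order of the bramble is at most
\[
\max\{q^3+3q^2,\;2q+q^2\}\le4q^3 .
\]
By Theorem~\ref{th:ST}, $\tau\le4q^3=4w^6p^3$.

It remains to bound $w$. Take a decomposition of $\fB(\K)$ into blocks of size at most $\tau$. For each $u\in G\cup M$, attach a new leaf $u$, with block $\{c_u\}$, to a node whose block contains $c_u$. By splitting nodes into copies with the same block, make all degrees at most three. Take the smallest subtree containing the new leaves, and suppress its nodes of degree two. The result is a decomposition tree of $\K$.

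Each of its cuts comes from an edge of the decomposition of the lattice. It therefore satisfies the hypothesis of Proposition~\ref{prop:sepcut} with $|S|\le\tau$, and so $w\le2(\tau+1)^{d(\K)}$. Finally, $d(\K)\le2\log_2p+1\le2\log_2\tau+1$ by Proposition~\ref{prop:co}.\qed
\end{proof}

Together with Propositions~\ref{prop:scale} and~\ref{prop:four} and Remark~\ref{rem:rank}, this gives the announced characterization.

\begin{corollary}\label{cor:dec}
For a class $\cF$ of finite contexts over a finite multi-adjoint frame, the following statements are equivalent:
\begin{enumerate}
\item The lattices $\cM(\cC)$, $\cC\in\cF$, have decompositions into overlapping blocks of bounded size.
\item The parameters $w$ and $p$ are bounded on $\cF$.
\item The contexts $\K(\cC)$, $\cC\in\cF$, have bounded rank-width and omit the four scales.
\end{enumerate}
In that case $|\cM(\cC)|=O(|A|+|B|)$ on $\cF$.
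\end{corollary}

The bound on the size also allows us to test decomposability without building an exponentially large lattice.

\begin{corollary}
Given $\cC$ and $t$, one can decide whether $\tau(\cM(\cC))\le t$, and if so compute the lattice and such a decomposition, in time $F(t)(|A|+|B|)^{O(1)}$ for a computable function $F$.
\end{corollary}
\begin{proof}
If $\tau\le t$, Theorem~\ref{th:dec} bounds the number of concepts by an explicit function of $t$ times $\ell(|A|+|B|)$. List the concepts with polynomial delay by Ganter's algorithm~\cite{GW}, and answer no if this bound is exceeded. Otherwise compute the diagram. Then apply Bodlaender's algorithm~\cite{Bod}, which for fixed $t$ finds in linear time a tree decomposition of width at most $t-1$, if one exists.\qed
\end{proof}

\begin{remark}
Unlike independence, the conditions of Corollary~\ref{cor:dec} tolerate errors. Changing $e$ entries of $R$ or $\sigma$ affects at most $e\ell$ rows of $\K(\cC)$. Deleting a row at most halves the number of concepts of a Boolean context. Hence $w$ and $p$ change by a factor of at most $2^{e\ell}$, whatever the size of the table.
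\end{remark}

\section{Co-independent subcontexts and the number of concepts}\label{sec:size}

We now show that co-independent subcontexts determine the size of the lattice under a hypothesis that does not require bounded width. A non-empty class $\cF$ of contexts over the fixed frame is \emph{hereditary} if it is closed under restriction to non-empty subsets of $A$ and $B$.

\begin{definition}
Among the contexts $\cC\in\cF$ with at most $n$ attributes, let $f_\cF(n)$ be the greatest number of concepts. Let $\pi_\cF(n)$ be the greatest number of \emph{object concepts} $c_{(b,y)}$, that is, of different rows of $\K(\cC)$. The \emph{product rank} $r(\cF)$ is the supremum of the integers $r\ge1$ such that $p_r$ is unbounded on $\cF$. It is $0$ if there is no such integer.
\end{definition}

Clearly $\pi_\cF(n)\le f_\cF(n)\le\ell^n$. The lower bound needs no further hypothesis.

\begin{lemma}\label{lem:lower}
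If $\cF$ is hereditary and $p_r$ is unbounded on $\cF$, then $f_\cF(n)\ge(\lfloor n/r\rfloor+1)^r$ for all $n\ge1$.
\end{lemma}
\begin{proof}
We may assume that $t=\lfloor n/r\rfloor\ge1$. Some $\K(\cC)$, $\cC\in\cF$, has $r$ co-independent subcontexts with more than $t$ concepts each. In each one, start with no attributes and add, one at a time, an attribute that creates a new extent. After at most $t$ steps there are more than $t$ concepts. The chosen pairs $(a,x)$ involve at most $n$ elements of $A$ in total. Restrict $\cC$ to these, and apply Proposition~\ref{prop:co} and Lemma~\ref{lem:mono}.\qed
\end{proof}

The next proposition is the core of the upper bound. A concept is the meet of $d$ attribute concepts, by Lemma~\ref{lem:breadth}. We show that all but $r$ of these attributes can be replaced by a short code.

\begin{proposition}\label{prop:count}
Let $1\le r\le d$, and suppose that $d(\K)\le d$ and $p_{r+1}(\K)\le s$. Suppose that $G$ has a linear order in which each set $m'$, $m\in M$, is a union of at most $k$ intervals, where $k\ge1$. Put $\kappa=2k(\lceil\log_2|G|\rceil+1)$. Then
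\[
|\fB(\K)|\le2+|M|^r\,\big((r+1)^{d+1}s\big)^{d-r}\,(\kappa+d)^{d^2}.
\]
\end{proposition}
\begin{proof}
Split $G$ into two intervals whose sizes differ by at most one, and repeat until singletons are reached. Call the resulting sets, including $G$, \emph{cells}. They lie on $h=\lceil\log_2|G|\rceil+1$ levels, and any two are nested or disjoint. The \emph{pieces} of a set $E\subseteq G$ are the maximal cells contained in $E$. They partition $E$ and have the following properties.
\begin{enumerate}
\item[(a)] A union of $j$ cells has at most $j$ pieces, since each piece contains one of these cells.
\item[(b)] A piece of $E_1\cap E_2$ is a piece of $E_1$ or of $E_2$. Indeed, the piece containing an object is the smaller of the pieces of $E_1$ and $E_2$ that contain it.
\item[(c)] Each set $m'$ has at most $\kappa$ pieces. Indeed, on each level at most two cells meet a given interval without lying inside it, and each of them has at most one half inside it. So an interval has at most $2h$ pieces, and (a) applies.
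\end{enumerate}

Call a $d\times t$ matrix $(z_{ij})$ of cells \emph{admissible} if there are objects $g_1,\dots,g_d$ and attributes $m_1,\dots,m_t$, with repetitions allowed, such that for all $i,j$ we have $g_i\I m_j$ and $z_{ij}$ is the piece of $m_j'$ containing $g_i$. Let $a_t$ be the number of these matrices. Deleting a column preserves admissibility, and (c) gives
\begin{equation}\label{eq:base}
a_r\le|M|^r\kappa^{dr}.
\end{equation}

All concepts $(X,Y)$ but at most two have $X\ne\varnothing$ and $Y\ne\varnothing$. For such a concept, Lemma~\ref{lem:breadth} gives $g_1,\dots,g_d\in X$ and $m_1,\dots,m_d\in Y$ with
\[
X=\{g_1,\dots,g_d\}''=m_1'\cap\dots\cap m_d'.
\]
The corresponding matrix satisfies $g_i\in\bigcap_jz_{ij}\subseteq X$ for all $i$. Hence it determines the extent, as $X=(\bigcup_i\bigcap_jz_{ij})''$. Therefore
\begin{equation}\label{eq:conc}
|\fB(\K)|\le2+a_d .
\end{equation}
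By \eqref{eq:base} and \eqref{eq:conc}, it is enough to prove that
\begin{equation}\label{eq:step}
a_t\le(r+1)^{d+1}\,s\,(\kappa+d)^d\,a_{t-1}\qquad\text{for }t\ge r+1.
\end{equation}

Take an admissible $d\times t$ matrix, with objects $g_i$ and attributes $m_j$. The cells $z_{i1},\dots,z_{i,r+1}$ contain $g_i$, so they are nested. Let $j(i)\in[r+1]$ be the index of a smallest one, and let
\[
y_i=\bigcap\{z_{ij}\mid j\in[r+1],\ j\ne j(i)\}.
\]
This is a cell containing $z_{i,j(i)}$. For $j\in[r+1]$, define
\[
H_j=\bigcup\{y_i\mid j(i)=j\},\qquad N_j=\{m\in M\mid H_l\subseteq m'\text{ for all }l\ne j\}.
\]
If $j(i)\ne j$, then $y_i\subseteq z_{ij}\subseteq m_j'$. Hence $m_j\in N_j$.

The $r+1$ subcontexts $\K[H_j,N_j]$ are co-independent by definition. So one of them, say $\K[H_e,N_e]$, has at most $s$ concepts. The set $E=m_e'\cap H_e$ is one of its extents. By (a), (b) and (c), $E$ has at most $\kappa+d$ pieces. We recover the whole matrix from the following successive choices.
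\begin{enumerate}
\item The index $e$, the mapping $i\mapsto j(i)$, and the matrix without column $e$. There are at most $(r+1)^{d+1}a_{t-1}$ possibilities.
\item For each $i$ with $j(i)\ne e$, the cell $z_{ie}$. It contains the known cell $z_{i,j(i)}$, so there are at most $h\le\kappa+d$ possibilities for it.
\item The set $E$. At this stage every $y_i$ is known, because $y_i$ does not involve $z_{ie}$ when $j(i)=e$. Thus $H_e$ and $N_e$ are known, and there are at most $s$ possibilities for $E$.
\item For each $i$ with $j(i)=e$, the cell $z_{ie}$. It is a piece of $m_e'$ and lies in $y_i\subseteq H_e$, so it is a piece of $E$. There are at most $\kappa+d$ possibilities for it.
\end{enumerate}
Each row is treated in exactly one of steps 2 and 4. Multiplying the numbers of possibilities gives~\eqref{eq:step}.\qed
\end{proof}

The second main result follows.

\begin{theorem}\label{th:growth}
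Let $\cF$ be a hereditary class of finite contexts over a finite multi-adjoint frame. Suppose that $\pi_\cF(n)\le n^{1+o(1)}$, and let $r=r(\cF)$.
\begin{enumerate}
\item If $r=\infty$, then $2^n\le f_\cF(n)\le\ell^n$ for all $n\ge1$.
\item If $r<\infty$, then $f_\cF(n)=\Omega(n^r)$ and $f_\cF(n)\le n^{r+o(1)}$.
\item If $r<\infty$ and $\pi_\cF(n)=O(n)$, then $f_\cF(n)=O(n^r\log^Cn)$ for a constant $C$ depending on $\cF$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:lower}, applied with $n$ subcontexts in the first case. If $r=0$, then $p_1$ is bounded, and so is $f_\cF$.

Let $1\le r<\infty$, and let $s$ bound $p_{r+1}$ on $\cF$. By Proposition~\ref{prop:co}, the breadth is bounded on $\cF$ by some integer $d\ge r$. Choose $\alpha\ge1$ and $c\ge1$ such that $\pi_\cF(m)\le cm^\alpha$ for all $m\ge1$. Every $\alpha>1$ is possible, and so is $\alpha=1$ in item~3.

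Take $\cC\in\cF$ with at most $n$ attributes, and obtain $\K=(G,M,I)$ from $\K(\cC)$ by deleting repeated rows. Then $|G|\le cn^\alpha$ and $|M|\le\ell n$. A non-empty set $N\subseteq M$ involves at most $|N|$ elements of $A$. Since $\cF$ is hereditary, $\K[G,N]$ has at most $c|N|^\alpha$ different rows. By Theorem~\ref{th:CW}, Proposition~\ref{prop:count} applies with $k=O(n^{\alpha-1}\log^2(2n))$. It gives
\[
|\cM(\cC)|=O\big(n^{r+(\alpha-1)d^2}\log^{3d^2}(2n)\big),
\]
with a constant that depends only on $\cF$ and $\alpha$. As $d$ does not depend on $\alpha$, items 2 and 3 follow.\qed
\end{proof}

For almost linear growth the hypothesis on $\pi_\cF$ is itself necessary, so we obtain a characterization among all hereditary classes.

\begin{corollary}\label{cor:lin}
For a hereditary class $\cF$ of finite contexts over a finite multi-adjoint frame, the following statements are equivalent:
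\begin{enumerate}
\item $f_\cF(n)\le n^{1+o(1)}$.
\item $\pi_\cF(n)\le n^{1+o(1)}$, and the contexts $\K(\cC)$, $\cC\in\cF$, omit the four scales.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:four}, omitting the four scales means that $r(\cF)\le1$. Item~1 implies item~2 by Lemma~\ref{lem:lower} and $\pi_\cF\le f_\cF$. The converse follows from Theorem~\ref{th:growth}.\qed
\end{proof}

Two classical examples show the limits of these results. The first concerns their hypotheses.

\begin{example}\label{ex:graph}
Given a graph, take its edges as objects and its vertices as attributes, related by incidence. Every row has two elements. If two subcontexts are co-independent and one has an object, the other has at most two attributes. Hence $p\le4$.

For the complete graph on $n\ge3$ vertices, the diagram contains a subdivision of that graph, so $\tau\ge n$. Together with Example~\ref{ex:luk}, this shows that neither $w$ nor $p$ can be dropped from Corollary~\ref{cor:dec}.

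Now let $\cF$ consist of the subcontexts of the contexts of graphs without $4$-cycles. The greatest number of edges of such a graph on $n$ vertices is well known to be $\Theta(n^{3/2})$. So $r(\cF)=1$, while $f_\cF(n)=\Theta(n^{3/2})$. Thus Theorem~\ref{th:growth} fails without the hypothesis on $\pi_\cF$.\qed
\end{example}

The second example shows that the upper bound cannot be improved to $O(n^r)$, even if $\pi_\cF(n)=O(n)$. It adapts the known configurations of points and rectangles with superlinearly many incidences and no $K_{2,2}$; see~\cite{BCSTT}.

\begin{example}
Let $t\ge2$. A \emph{point} is a word of length $t$ over $[t]$. A \emph{line} is a word $u{*}v$ obtained from a point by replacing one letter by $*$. A point lies on $u{*}v$ if it begins with $u$ and ends with $v$. Two points lie on at most one common line. Take the $n=2t^t$ points and lines as attributes, and take two kinds of objects:
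\begin{itemize}
\item for each point $x$, an object $g_x$ related to $x$ and to the lines $u{*}v$ such that $x$ begins with $u$;
\item for each line $\lambda=u{*}v$, an object $h_\lambda$ related to $\lambda$ and to the points that end with $v$.
\end{itemize}
Let $\cF$ be the class of subcontexts of these contexts. If $x$ lies on $\lambda$, then $\{g_x,h_\lambda\}'=\{x,\lambda\}$. For these values of $n$ we get
\[
f_\cF(n)\ge t^{t+1}=\Omega(n\log n/\log\log n).
\]

We check that $\pi_\cF$ is linear. Choose $m$ attributes. At most $m$ objects are indexed by a chosen attribute. The row of any other $g_x$ is empty or is determined by one of its lines with longest prefix $u$. The rows of the other $h_\lambda$ are pairwise nested or disjoint, so at most $2m$ of them are different. This gives at most $4m+1$ rows.

We also check that $p\le81$, so that $r(\cF)=1$. Suppose that two co-independent subcontexts have more than $3^4$ concepts each. Split each into four parts by the kinds of objects and attributes. The number of concepts of a context is at most the product of those of its parts. So there are co-independent $\K[H_1,N_1]$ and $\K[H_2,N_2]$, with at least four concepts each, in which each of the four sets has a single kind. Each set has at least two elements. Hence, for $i\ne j$, the set $N_j$ consists of lines if $H_i$ consists of objects $g_x$, and of points otherwise. There are three cases.
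\begin{itemize}
\item Both $H_1$ and $H_2$ consist of objects $g_x$. Some $m_1\in N_1$ is related to some but not all objects of $H_1$, and some $m_2\in N_2$ is not related to all of $H_2$. On $H_1\cup H_2$, the sets $m_1'$ and $m_2'$ then meet and are not nested. This is impossible for sets defined by prefixes.
\item Both consist of objects $h_\lambda$. The dual argument applies, with suffixes.
\item $H_1$ consists of objects $g_x$ and $H_2$ of objects $h_\lambda$. Then $N_1$ consists of points and $N_2$ of lines. As both subcontexts have at least four concepts, there are two points $x\in N_1$ with $g_x\in H_1$ and two lines $\lambda\in N_2$ with $h_\lambda\in H_2$. By co-independence both points lie on both lines, a contradiction.\qed
\end{itemize}
\end{example}

\section{Conclusions and future work}\label{sec:con}

For finite contexts over a finite multi-adjoint frame, we have compared decompositions of a context into almost independent subcontexts with decompositions of its lattice into overlapping blocks. Large co-independent subcontexts are the only obstruction to their equivalence, and four scales detect them. In hereditary classes with almost linearly many object concepts, the number of such subcontexts is the exact growth exponent of the lattice.

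Several questions remain open. The bound on $w$ in terms of $\tau$ is quasi-polynomial, and we do not know whether a polynomial bound holds. Corollary~\ref{cor:lin} does not identify the hereditary classes with $O(n)$ concepts, for which the last example shows that a further condition is needed. Finally, our arguments use the finiteness of the frame, and frames such as the unit interval would require a different measure of the size of a block.

\end{document}
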